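\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hG}{\widehat G}
\newcommand{\hx}{\widehat x}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\ty}{\widetilde y}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lt}{\lesssim_*}
\allowdisplaybreaks

\title{Self-Consistent Information: Optimal Estimation of Generalized Random Dot Product Graphs up to the Boundary}
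\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-based estimators of a latent position in a generalized random dot product graph match an oracle that knows all other positions, provided that the edge probabilities stay away from zero and one. This paper removes that separation condition and shows that the benchmark itself changes. The Fisher information is replaced by the unique solution of a fixed-point equation that couples all vertices and inflates each edge variance by the uncertainty in that edge probability. We construct a spectral-assisted estimator that attains this self-consistent information at every vertex and in every direction, without logarithmic loss, even when edge probabilities equal zero or one. A matching local minimax lower bound holds under a feasibility condition, which we verify for rank-two random dot product graphs and for nonnegative factor models of any rank. When the boundary carries a negligible share of the information, the estimator is asymptotically normal. Otherwise the oracle can be out of reach by a polynomial factor. In a mixed membership model with degree $D$ and boundary exponents $0<\beta<\alpha<1$, the smallest detectable membership is of order $D^{-(2+\alpha-\beta)/(2+2\alpha)}$. This lies strictly between the usual rate $D^{-1/2}$ and the rate $D^{-1/(1+\beta)}$ attained by the oracle.
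\end{abstract}

\section{Introduction}

A common way to analyze a network is to represent each vertex by a low-dimensional latent position and to base further inference on estimates of these positions. In the generalized random dot product graph (GRDPG) of \citet{rubin}, the probability of an edge is a possibly indefinite inner product of two latent positions. The model contains stochastic block models and their degree-corrected and mixed membership versions \citep{airoldi,jin}.

The standard estimator is the adjacency spectral embedding (ASE). Its rows are asymptotically normal at scale $n^{-1/2}$ \citep{rubin}, and this rate is minimax up to logarithms for the Frobenius and two-to-infinity norms \citep{xiexu20,yan}. \citet{xiexu23} found that ASE is nevertheless inefficient. Their one-step estimator has the asymptotic covariance of an oracle that estimates one position while knowing all the others. \citet{xie24} extended this to sparser graphs, and \citet{wuxie22} obtained the same covariance from a surrogate likelihood. Most recently, \citet{sanvi} reached it in the GRDPG with an extended surrogate likelihood and a Gaussian variational approximation. For root-$n$ maximum likelihood theory in related latent space models, see \citet{tian}.

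All four of these efficiency results assume that the edge probabilities, after division by the sparsity factor, lie in $[\delta,1-\delta]$. This excludes any network in which two kinds of vertices almost never connect. It also excludes the situation in which the likelihood matters most, since the weight of an edge in the score is the reciprocal of its variance. The issue is especially visible in \citet{sanvi}, which is our starting point. There the logarithm is continued quadratically below a truncation level, and the resulting method is stable in experiments near the boundary where the one-step estimator is not. The theory, however, requires separation and a truncation level comparable to the edge probabilities, while the experiments use a level of order $1/n$. This leaves two questions. How strongly should the likelihood be regularized at the boundary? And can the oracle still be matched there?

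In this paper, we show that each pair of vertices should have its own level of regularization $\tau_{ij}$, equal to the accuracy with which its edge probability can be estimated. That accuracy depends on all the other levels, so the levels solve a fixed-point equation. The solution defines a self-consistent information matrix $G_i$ for each vertex. Our results are as follows.
\begin{enumerate}[(i)]
\item With no separation condition, one estimator has error of constant order in the $G_i$-norm at every vertex (Theorem \ref{thm:upper}). If $D$ is the order of the average degree, the guaranteed relative accuracy ranges from $D^{-1/2}$ to $D^{-1}$, depending on the vertex and the direction.
\item If the boundary carries a negligible share of the information, this estimator is asymptotically normal, and its covariance is $G_i^{-1}$ up to a factor arbitrarily close to one (Theorem \ref{thm:clt}). This covers the separated case.
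\item Under a feasibility condition, the matrices $G_i$ cannot be improved in the local minimax sense, and $\tau_{ij}$ is the local minimax rate for the $(i,j)$th edge probability (Theorem \ref{thm:lower}).
\item The oracle cannot be matched in general. For a test of membership profiles we find the exact detection rate, which is polynomially slower than that of the oracle (Theorem \ref{thm:gap}).
\end{enumerate}

Several ingredients have precedents. Faster rates at a boundary are familiar when the design is known; see, for example, \citet{bochkina}. Here the design consists of $n$ unknown positions, each estimated only as well as the others allow. \citet{janssen} study fast rates for ordering the vertices of graphons with boundary decay, a different model and target. Our fixed-point equation is a coupled version of the equation for $\ell_1$ Lewis weights, and its contraction argument follows \citet{cohen}. Repeated reweighting on fresh samples, with a shrinking regularizer, was used by \citet{baby} in heteroscedastic regression with observed covariates. We also use the out-of-sample extension of ASE \citep{levin}, and the classical device of taking a second measurement as an instrument \citep{fuller}.

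Section \ref{sec:model} introduces the model and the self-consistent information. Section \ref{sec:method} presents the estimator and its theory. Section \ref{sec:examples} works out examples, including the failure of the oracle benchmark, and Section \ref{sec:discussion} concludes. Proofs are in the appendices.

\medskip\noindent\textit{Notations}: We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|h\|_G=(h\T Gh)^{1/2}$. The semidefinite order is $\preceq$. For index sets $R$ and $R'$, $A_{RR'}$ is the corresponding submatrix of $A$, and $X_R$ collects the rows of $X$ in $R$. Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters of the assumptions and of the algorithm. A constant $C_k$ may also depend on $k$. We write $\asymp$ for two-sided bounds up to such constants, in the semidefinite order for matrices. All statements are for $n$ larger than such a constant.

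\section{Generalized random dot product graphs and the self-consistent information}
\label{sec:model}

\subsection{Background on generalized random dot product graphs}

\begin{definition}[GRDPG]
Let $d=p+q$, and let $J$ be the diagonal matrix with $p$ entries $1$ followed by $q$ entries $-1$. For $X=[x_1,\ldots,x_n]\T\in\R^{n\times d}$, put
\[
y_j=Jx_j,\qquad P_{ij}=x_i\T y_j,\qquad v_{ij}=P_{ij}(1-P_{ij}).
\]
Call $X$ \emph{valid} if all $P_{ij}\in[0,1]$. For valid $X$, we write $A\sim\mathrm{GRDPG}(X)$ if $A$ is symmetric and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i\le j$, are independent.
\end{definition}

The law of $A$ is unchanged if every $x_i$ is multiplied by the same element of $\mathbb O(p,q)=\{W:W\T JW=J\}$. Positions are therefore estimated up to one such matrix.

\begin{assumption}\label{as:model}
The signature $(p,q)$ and $\lambda\in(0,1]$ are fixed, and $A\sim\mathrm{GRDPG}(X)$. For some $\rho=\rho_n\le1/\lambda$, with $D=n\rho$,
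\[
\text{(a) }\max_i\|x_i\|^2\le\rho,\qquad \text{(b) }X\T X\succeq\lambda DI_d,\qquad \text{(c) }D\ge\log n.
\]
\end{assumption}

Nothing is assumed about how close $P_{ij}$ is to zero or one. In particular, the oracle Fisher information $F_i=\sum_jy_jy_j\T/v_{ij}$ may be infinite.

\subsection{The self-consistent information}

The efficient weight $1/v_{ij}$ is usable only if $P_{ij}$ is known to within about $v_{ij}$. If it is known to within $t_{ij}$, the natural weight is $1/(v_{ij}+t_{ij})$. These weights determine how well the positions can be estimated, and hence how well $P_{ij}$ is known. For a symmetric array $t$ of positive numbers, we accordingly define
\begin{equation}\label{eq:Phi}
G_i(t)=\sum_{j=1}^n\frac{y_jy_j\T}{v_{ij}+t_{ij}},\qquad
\Phi(t)_{ij}=\|y_j\|_{G_i(t)^{-1}}+\|y_i\|_{G_j(t)^{-1}}+\frac1n .
\end{equation}
The first two terms of $\Phi(t)_{ij}$ measure the errors in $x_i\T Jx_j$ caused by $x_i$ and by $x_j$. The last term accounts for the product of the two position errors.

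\begin{lemma}\label{lem:fixed}
Under Assumption \ref{as:model}, the equation $\tau=\Phi(\tau)$ has a unique positive symmetric solution. For $b\ge1$, the entrywise inequality $\Phi(t)\le bt$ implies $\tau\le b^2t$, and $t\le b\Phi(t)$ implies $t\le b^2\tau$. Moreover,
\begin{equation}\label{eq:range}
1/n\le\tau_{ij}\le C\sqrt{\rho/n},\qquad cnI_d\preceq G_i(\tau)\preceq nDI_d .
\end{equation}
\end{lemma}

We call $G_i=G_i(\tau)$ the \emph{self-consistent information} of vertex $i$. The array $\tau$ is invariant under $\mathbb O(p,q)$. Throughout, we use
\[
\sigma_{ij}=v_{ij}+\tau_{ij},\qquad \ell_{ij}=\|y_j\|^2_{G_i^{-1}}/\sigma_{ij},\qquad m_{ij}=\ell_{ij}+1/n .
\]
The leverages $\ell_{ij}$ satisfy $\sum_j\ell_{ij}=d$ and $\ell_{ij}\le\tau_{ij}\le Cn^{-1/2}$.

\section{Spectral-assisted reweighted estimation}
\label{sec:method}

We estimate $x_i$ from a regularized Bernoulli score equation of the form
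\begin{equation}\label{eq:score}
\sum_{j\in V}\frac{z_j\,(A_{ij}-\ty_j\T x)}{\hs_{ij}}=0 .
\end{equation}
Here $\ty_j$ and $z_j$ are two spectral estimates of $y_j$ that use different edges at $j$. A single estimate in both places would create a bias, which large weights would amplify. The working variances $\hs_{ij}$ are learned in $O(\log\log n)$ stages, each on fresh edges.

\subsection{Computation algorithm}
\label{sec:algorithm}

The inputs are $A$, $d$, and constants $\varepsilon\in(0,1/10]$ and $K\ge1$. Set
\[
T=\lceil8\log\log n\rceil,\qquad \pi_t=\frac{\varepsilon}{(T-t+1)^2}\quad(t<T),\qquad \pi_T=1-3\varepsilon-2\sum_{t<T}\pi_t\ge1-5\varepsilon .
\]
If a required inverse does not exist, the output is arbitrary.

\begin{enumerate}[\textbf{Step \arabic*.},leftmargin=*]
\item Assign each vertex independently to one set: to each of $R_0,R_1,R_2$ with probability $\varepsilon$, to each of $V_t^1,V_t^2$ with probability $\pi_t$ for $t<T$, and to $V_T$ with probability $\pi_T$.

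\item For $a=0,1,2$, let the diagonal matrix $S_a$ hold the $d$ eigenvalues of $A_{R_aR_a}$ of largest modulus, positive ones first, and let $U_a$ hold their orthonormal eigenvectors. Put $Q_a=U_a|S_a|^{-1/2}$. Obtain $\bar Q_a$ from $Q_a$ by setting to zero all rows of norm greater than $n^{-1/2}$. Put
\[
\widehat J=\mathrm{sgn}(S_0),\qquad \widehat\rho=\|S_0\|/|R_0|,\qquad \bar s=\min(1,K\widehat\rho),\qquad \ty_j=Q_0\T A_{R_0j}\quad(j\notin R_0).
\]

\item Perform the following run for $a=1$ and for $a=2$. Write $V_t=V_t^a$ and $I_t=[n]\setminus(R_a\cup V_1\cup\cdots\cup V_t)$ for $t<T$, and let $I_T=I_{T-1}$. Put
\[
z_j=Q_0\T A_{R_0R_a}Q_a\widehat J\,\bar Q_a\T A_{R_aj}\qquad(j\notin R_a).
\]
At stage $t=1,\ldots,T$, compute $(\hx_i,\hG_i)$ for all $i\in I_t$ as follows.
\begin{enumerate}[(a)]
\item For $j\in V_t$, let $s_{ij}=\bar s$ if $t=1$. If $t\ge2$, use the output of stage $t-1$ to form
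\begin{gather*}
\widehat P_{ij}=\hx_i\T z_j+\hx_j\T z_i-z_i\T\widehat Jz_j,\qquad
s^\circ_{ij}=\{\widehat P_{ij}(1-\widehat P_{ij})\}_++\|z_j\|_{\hG_i^{-1}}+\|z_i\|_{\hG_j^{-1}},\\
s_{ij}=\min\big[\bar s,\ \max\{s_{ij}^\circ,\ K^2/(n\pi_t)\}\big].
\end{gather*}
\item For $r=(r_j)_{j\in V_t}$, define $\hG(r)=\sum_{j\in V_t}z_jz_j\T/(s_{ij}+r_j)$ and $\Psi(r)_j=\|z_j\|_{\hG(r)^{-1}}+1/n$. Start from $r\equiv3$, and replace $r$ by $\Psi(r)$ until $r\le2\Psi(r)$.
\item Put $\hs_{ij}=s_{ij}+r_j$ and $\hG_i=\hG(r)$. Let $\hx_i$ solve \eqref{eq:score} with $V=V_t$.
\end{enumerate}

\item Output $(\hx_i,\hG_i)$ from stage $T$ of the first run if it is defined there, and from stage $T$ of the second run otherwise.
\end{enumerate}

The second run serves only to cover the vertices used up by the first. Step 3(b) prevents a single edge from having too much influence. The map $\Psi$ is monotone, and $\Psi(br)\le\sqrt b\,\Psi(r)$ for $b\ge1$. Initially $\Psi(r)\le r\le3n\Psi(r)$, because $\|z_j\|^2_{\hG(r)^{-1}}\le s_{ij}+r_j\le4$. Each iteration preserves the first inequality and takes the square root of the factor in the second. The loop therefore stops after $O(\log\log n)$ iterations, with
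\begin{equation}\label{eq:stop}
\|z_j\|_{\hG_i^{-1}}\le r_j\le2\|z_j\|_{\hG_i^{-1}}+2/n .
\end{equation}
The total cost is three truncated eigendecompositions and $O(n^2\log\log n)$ further operations.

\subsection{Theoretical properties}

We fix $\varepsilon$ and take $K$ to be a sufficiently large constant, depending only on $d,\lambda,\varepsilon$. The first theorem is the main upper bound.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:model} holds. There are an event $\cE$ with $\PP(\cE)\ge1-n^{-2}$, a random $W\in\mathbb O(p,q)$ with $\|W\|\le C$, and random variables $\xi_i\ge1$ with $\max_i\E(\xi_i^k1_\cE)\le C_k$ for every $k$, such that the following holds on $\cE$. We have $\widehat J=J$ and, for all $i,j\in[n]$,
\[
\|W\hx_i-x_i\|_{G_i}\le\xi_i,\qquad
\xi_i^{-1}W\T G_iW\preceq\hG_i\preceq\xi_iW\T G_iW,\qquad
|\hx_i\T J\hx_j-P_{ij}|\le C\xi_i\xi_j\tau_{ij}.
\]
\end{theorem}

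In particular, the ellipsoid $\{x:\|x-\hx_i\|_{\hG_i}\le b\}$ covers $W^{-1}x_i$ with probability at least $1-C_kb^{-k}-n^{-2}$, uniformly under Assumption \ref{as:model}. Its shape adapts to $G_i$.

For a limit distribution, we measure the share of the boundary in row $i$ by
\[
\kappa_i=\sum_{j=1}^nm_{ij}\frac{\tau_{ij}}{v_{ij}+\tau_{ij}} .
\]

\begin{theorem}\label{thm:clt}
Suppose Assumption \ref{as:model} holds, and let $i=i_n$ satisfy $\kappa_i\to0$. Then, with $W$ as in Theorem \ref{thm:upper},
\[
(\pi_TG_i)^{1/2}(W\hx_i-x_i)\overset{\mathcal L}{\to}\mathrm N_d(0,I_d),\qquad
\|\hx_i-W^{-1}x_i\|^2_{\hG_i}\overset{\mathcal L}{\to}\chi^2_d .
\]
\end{theorem}

\begin{remark}
Suppose that $\rho/v_{ij}$ is uniformly integrable when $j$ is uniform on $[n]$. By \eqref{eq:range}, $m_{ij}\le C\rho/(nv_{ij})$ and $\tau_{ij}/\sigma_{ij}\le\min(1,CD^{-1/2}\rho/v_{ij})$. Hence $\kappa_i\to0$ and $\|F_i-G_i\|\le\sum_j(\rho/v_{ij})(\tau_{ij}/\sigma_{ij})=o(n)$. Thus uniform integrability, which is much weaker than separation, yields the oracle covariance $F_i^{-1}$ up to the factor $1/\pi_T\le1/(1-5\varepsilon)$.
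\end{remark}

For the lower bound, the configuration must be able to move away from the boundary within its own error ellipsoids. This is a Slater condition at the statistical scale. It holds with $\delta_i=0$ in the separated case, and Proposition \ref{prop:slater} verifies it without separation.

\begin{assumption}\label{as:slater}
For a fixed $\gamma\in(0,1]$, we have $\min_i\|x_i\|^2\ge\gamma\rho$, and there are vectors $\delta_i$ with $\|\delta_i\|_{G_i}\le1$ such that
\[
\gamma\tau_{ij}\le P_{ij}+\delta_i\T y_j+\delta_j\T y_i\le1-\gamma\tau_{ij}\qquad\text{for all }i,j .
\]
\end{assumption}

\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{as:model} and \ref{as:slater} hold. For a sufficiently small constant $c_0$, let $\cN$ be the set of valid $X'$ with $\max_j\|x_j'-x_j\|_{G_j}\le c_0$.
\begin{enumerate}[(a)]
\item Every $X'\in\cN$ satisfies Assumption \ref{as:model} with $(2\rho,\lambda/4)$ in place of $(\rho,\lambda)$. Its fixed point and information satisfy $\tau'_{ij}\asymp\tau_{ij}$ and $G_i'\asymp G_i$.
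\item There is an $X'\in\cN$ with the following property. For any $i$ and any $h$ with $\|h\|_{G_i}\le c$, adding $h$ to row $i$ of $X'$ gives a member of $\cN$ and changes the law of $A$ by at most $1/2$ in total variation.
\item For all $i\ne j$, with the infimum taken over all estimators,
\[
\inf_{\widetilde P_{ij}}\ \sup_{X'\in\cN}\E_{X'}|\widetilde P_{ij}-P'_{ij}|\asymp\tau_{ij}.
\]
The upper bound is attained by $\hx_i\T\widehat J\hx_j$, clipped to $[0,1]$.
\end{enumerate}
\end{theorem}

By part (a), the estimator locates each vertex to the scale of its $G_i$-ellipsoid, uniformly over $\cN$. By part (b), no procedure improves on this scale in any direction, even if it is told the center $X$.

\section{Examples}
\label{sec:examples}

\subsection{A stochastic block model example}

Consider $d$ blocks of equal size with linearly independent positions. By uniqueness, $\tau$ is constant on pairs of blocks, and $\|y_j\|^2_{G_i^{-1}}=d\sigma_{ij}/n$. The fixed-point equation becomes $\tau_{ij}=2\{d(v_{ij}+\tau_{ij})/n\}^{1/2}+1/n$, so that
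\[
\tau_{ij}\asymp\sqrt{v_{ij}/n}+1/n .
\]
A level of order $1/n$, as in the experiments of \citet{sanvi}, is thus the self-consistent one for blocks that do not interact. For other pairs the level is larger, but always $o(\rho)$.

\subsection{Rank-two graphs and nonnegative factor models}

\begin{proposition}\label{prop:slater}
Let $q=0$, $\rho\le1/2$, $D\ge\log n$, and $x_i=\sqrt\rho\,w_i$ with $\gamma_0\le\|w_i\|^2\le1$ for a fixed $\gamma_0>0$.
\begin{enumerate}[(a)]
\item If $d=2$, then Assumption \ref{as:model} implies Assumption \ref{as:slater}.
\item Let $d$ be arbitrary. Let the $w_i$ be independent draws from a law on $[0,\infty)^d$ under which each coordinate has conditional variance at least $\gamma_0$ given the others. Then Assumptions \ref{as:model} and \ref{as:slater} hold with probability tending to one, with $\lambda$ and $\gamma$ depending only on $d$ and $\gamma_0$.
\end{enumerate}
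\end{proposition}

Part (a) places no restriction on how the positions accumulate at the boundary. Part (b) covers, after scaling, independent Beta coordinates with any fixed parameters, conditioned on the largest coordinate exceeding $1/2$.

\subsection{A mixed membership example in which the oracle is unattainable}

Fix $0<\beta\le\alpha<1$, and let $d=2$, $q=0$, $\rho\le1/2$ and $D\ge\log n$. Consider all configurations $x_i=\sqrt\rho\,w_i$ with $w_i\in[0,\infty)^2$, $1/2\le\|w_i\|\le1$, $w_{12}=0$, and
\begin{equation}\label{eq:class}
\#\{j:w_{j2}\le u\}\ge nu^\alpha/10,\qquad \#\{j:w_{j1}\le u\}\ge nu^\beta/10\qquad\text{for all }u\in[1/D,1].
\end{equation}
These are degree-corrected mixed membership models with two communities. The exponents describe how common nearly pure vertices are, as for Beta-distributed memberships. Vertex 1 is a pure member of the first community. We ask whether vertex 2 has the same membership profile, a problem of the type studied by \citet{fan}:
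\[
H_0:\ w_{22}=0\qquad\text{against}\qquad H_1:\ w_{22}\ge h .
\]
The risk of a test is the sum of its largest type I and type II error probabilities over this class.

\begin{theorem}\label{thm:gap}
Let $h_*=D^{-(2+\alpha-\beta)/(2+2\alpha)}$.
\begin{enumerate}[(a)]
\item If $h/h_*\to\infty$, the test that rejects when $|\det(\hx_1,\hx_2)|\ge\rho h/4$ has risk tending to zero.
\item If $h/h_*\to0$, every test has risk at least $1-o(1)$.
\item An oracle that knows $(x_j)_{j\ne2}$ has a test with risk tending to zero whenever $hD^{1/(1+\beta)}\to\infty$.
\end{enumerate}
\end{theorem}

The oracle exponent exceeds the attainable one by $(\alpha-\beta)(1-\beta)/\{2(1+\alpha)(1+\beta)\}$. For $\alpha=2/3$ and $\beta=1/3$, the optimal rate is $D^{-7/10}$, while the oracle attains $D^{-3/4}$. By comparison, when the positions are drawn from a density, the limiting covariance of ASE in \citet{rubin} is nonsingular. In that setting ASE resolves $w_i$ only to order $D^{-1/2}$ in every direction.

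The gap has a simple cause. The most informative partners of vertex 2 are those with very small $w_{j1}$. The oracle knows who they are, but the graph reveals $w_{j1}$ only to within $D^{-1/(1+\alpha)}$. The term $\|y_i\|_{G_j^{-1}}$ in \eqref{eq:Phi} records this limit.

\section{Discussion}
\label{sec:discussion}

Under separation, the Fisher information and the self-consistent information agree to first order, and likelihood weighting improves on ASE by a constant factor. Without separation, weighting can improve the rate, and uncertainty about the other vertices can affect the rate as well. Equation \eqref{eq:Phi} describes both effects.

The upper bound holds under Assumption \ref{as:model} alone, but we claim local minimax optimality only under Assumption \ref{as:slater}. If that condition fails, the constraints $P_{ij}\in[0,1]$ may carry further information. When $\kappa_i$ does not vanish, we determine rates but not sharp constants or limit laws. Finally, the sample splitting and the constant $K$ were chosen for the analysis, and we have not studied the numerical performance of the algorithm.

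\appendix

\section{Preliminary Results}

Write $E=A-P$. We use three standard inequalities.

\begin{result}[\citealp{lei}, Theorem 5.2]\label{res:norm}
If $\max_{ij}P_{ij}\le\rho$ and $n\rho\ge\log n$, then $\|E\|\le C\sqrt{n\rho}$ with probability at least $1-n^{-3}$. Loops change the norm by at most one.
\end{result}

\begin{result}[\citealp{tropp}, Theorem 1.1]\label{res:chernoff}
Let $Z_j$ be independent positive semidefinite $d\times d$ matrices. Suppose that $\Sigma=\sum_j\E Z_j$ is nonsingular and $Z_j\preceq b\Sigma$. For $\eta\in(0,1)$, we have $(1-\eta)\Sigma\preceq\sum_jZ_j\preceq(1+\eta)\Sigma$ with probability at least $1-2d\exp\{-\eta^2/(3b)\}$.
\end{result}

\begin{result}[Bernstein's inequality, integrated]\label{res:bern}
Let $E_l$ be independent centered Bernoulli variables with variances $v_l$, and let $c_l\in\R^d$. The $L^k$ norm of $\|\sum_lc_lE_l\|$ is at most $C_k\{(\sum_l\|c_l\|^2v_l)^{1/2}+\max_l\|c_l\|\}$.
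\end{result}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
If $t\le bt'$ with $b\ge1$, then $G_i(t)\succeq G_i(t')/b$, and so $\Phi(t)\le\sqrt b\,\Phi(t')$. Thus $\Phi$ contracts the complete metric $\max_{ij}|\log(t_{ij}/t'_{ij})|$ by a factor $1/2$, and it has a unique fixed point.

Suppose $\Phi(t)\le bt$, and let $m=\max(1,\max_{ij}\tau_{ij}/t_{ij})$. Then $\tau=\Phi(\tau)\le\sqrt m\,bt$, which gives $m\le b^2$. The other comparison is proved in the same way.

For $t\equiv\sqrt{\rho/n}$, which lies in $[1/n,\rho]$, we have $G_i(t)\succeq(\lambda n/2)I_d$ and $\Phi(t)\le Ct$. This proves the bounds on $\tau$. The bounds on $G_i$ follow from $1/n\le\sigma_{ij}\le C\rho$.
\end{proof}

Call the partition in Step 1 \emph{good} if each of its sets $V$, with assignment probability $\pi$, satisfies
\begin{equation}\label{eq:good}
X_V\T X_V\succeq\tfrac12\pi\lambda DI_d,\qquad
(1-n^{-1/8})\pi G_i\preceq\sum_{j\in V}\frac{y_jy_j\T}{\sigma_{ij}}\preceq(1+n^{-1/8})\pi G_i\quad\text{for all }i .
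\end{equation}
Every such $\pi$ is at least $\varepsilon/T^2$, so $\pi D\to\infty$ uniformly. Result \ref{res:chernoff}, with $b=1/(\pi\lambda n)$ and with $b=Cn^{-1/2}/\pi$, shows that the partition is good with probability at least $1-n^{-3}$. Let $\cE$ be the event that the partition is good and the bound in Result \ref{res:norm} holds. Then $\PP(\cE)\ge1-n^{-2}$.

In the rest of this appendix and in the proofs of Theorems \ref{thm:upper} and \ref{thm:clt}, we condition on a good partition and consider one of the two runs. A nonnegative random variable $\xi$ is \emph{tame} if $\|\xi1_\cE\|_{L^k}\le C_k$ for every $k$, uniformly in $n$, $X$, the partition, and all vertex and stage indices. Tameness is preserved by sums, products, fixed positive powers, and averages with deterministic weights. The letter $\xi$ denotes a tame variable that may change between occurrences.

\begin{lemma}[Spectral estimates]\label{lem:spectral}
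Let $M=Q_0\T X_{R_0}$ and $B=MJM\T$. Put $\eta_j=\ty_j-My_j=Q_0\T E_{R_0j}$ and $\zeta_j=z_j-My_j$. On $\cE$, we have $\widehat J=J$, $\widehat\rho\asymp\rho$, and
\[
\|Q_0\|+\|B-J\|\le CD^{-1/2},\qquad \|M\|+\|M^{-1}\|\le C,\qquad \sum_j\|\eta_j\|^2+\sum_j\|\zeta_j\|^2\le C .
\]
The variables $\nu=D\|B-J\|$ and $\phi_j=1+\sqrt n\|\zeta_j\|$ are tame. The constants do not depend on $K$. The bounds on $Q_0$, $B$ and $M$ hold on the larger event $\cE_0=\{\|E_{R_0R_0}\|\le C\sqrt D\}$.
\end{lemma}

\begin{proof}
Let $R=R_a$ with $a\in\{0,1,2\}$, and suppose $\|E_{RR}\|\le C\sqrt D$. By \eqref{eq:good}, the $d$ nonzero eigenvalues of $P_{RR}$ have modulus of order $D$, and $|R|\asymp n$. Weyl's inequality gives $|S_a|\asymp DI_d$. Hence $\|Q_a\|\le CD^{-1/2}$ and $\widehat\rho\asymp\rho$. The matrix $M_a=Q_a\T X_R$ is bounded, and
\[
M_aJM_a\T=\mathrm{sgn}(S_a)-Q_a\T E_{RR}Q_a=\mathrm{sgn}(S_a)+O(D^{-1/2}).
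\]
So $M_a^{-1}$ is bounded, and Sylvester's law of inertia gives $\mathrm{sgn}(S_a)=J$. Inverting the display also gives $M_a\T JM_a=J+O(D^{-1/2})$.

Let $\Pi$ be the orthogonal projection onto the column space of $X_R$. Since $(I-\Pi)U_aS_a=(I-\Pi)E_{RR}U_a$, we have $\|(I-\Pi)U_a\|\le CD^{-1/2}$. It follows that
\[
D\|Q_a\T E_{RR}Q_a\|\le C(1+\|\Pi E_{RR}\Pi\|).
\]
The right side is tame by Result \ref{res:bern}, because $\Pi$ is deterministic and has rank $d$. Taking $a=0$ shows that $\nu$ is tame.

The rows of $\Pi Q_a$ have norm at most $C(nD)^{-1/2}\le n^{-1/2}/2$. A row of $Q_a$ that is set to zero is therefore at most twice as long as the corresponding row of $(I-\Pi)Q_a$. Thus $\|Q_a-\bar Q_a\|_{\mathrm F}\le C/D$ and $\bar Q_a\T X_R=M_a+O(D^{-1/2})$.

Now let $a\in\{1,2\}$. On $\cE$, the matrix $\Omega=Q_0\T A_{R_0R_a}Q_aJ$ equals $MJM_a\T J+O(D^{-1/2})$. Hence $\Omega\bar Q_a\T X_R=M+O(D^{-1/2})$, and
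\[
\|\zeta_j\|\le Cn^{-1/2}+C\|\bar Q_a\T E_{R_aj}\| .
\]
The two sums of squares are bounded because $\|\bar Q_a\|_{\mathrm F}+\|Q_0\|_{\mathrm F}\le CD^{-1/2}$ and $\|E\|\le C\sqrt D$. Finally, condition on $A_{RR}$ with $\|E_{RR}\|\le C\sqrt D$. The sum $\bar Q_a\T E_{R_aj}$ has coefficients of norm at most $n^{-1/2}$ and total variance at most $C\rho/D=C/n$. By Result \ref{res:bern}, $\phi_j$ is tame.
\end{proof}

It is convenient to pass to \emph{working coordinates}, in which $x_i$, $y_j$ and $G_i$ are replaced by $(M\T)^{-1}x_i$, $My_j$ and $MG_iM\T$. The quantities $P_{ij}=x_i\T y_j$, $\|y_j\|_{G_i^{-1}}$, $\tau_{ij}$, $\sigma_{ij}$ and $\ell_{ij}$ are unchanged. Assumption \ref{as:model}(a), \eqref{eq:range} and \eqref{eq:good} persist up to constants. In these coordinates,
\[
x_i=B^{-1}y_i,\qquad \ty_j=y_j+\eta_j,\qquad z_j=y_j+\zeta_j .
\]
At stage $t$, we measure the quality of the working variances by
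\[
\Theta_{ij}=\max\Big\{\Big(\frac{s_{ij}}{\sigma_{ij}}\Big)^{1/2},\ \frac{\sigma_{ij}}{s_{ij}}\Big\},\qquad
\Lambda_i=\Big(1+\sum_{j\in V_t}m_{ij}\Theta_{ij}^8\Big)^{1/8}.
\]
Since $\sum_jm_{ij}=d+1$, H\"older's inequality gives $\sum_{j\in V_t}m_{ij}\Theta_{ij}^k\le C\Lambda_i^k$ for $k\le8$. We write $f\lt g$ if $f\le\pi_t^{-C}\xi g$ on $\cE$ for a tame $\xi$.

\begin{lemma}[One stage]\label{lem:stage}
On $\cE$, all inverses required in Step 3 exist. At stage $t$, for $i\in I_t$ and in working coordinates, let $\mu_i$ be the least number with $G_i\preceq\mu_i\hG_i$. Put $u_{ij}=\|z_j\|_{\hG_i^{-1}}$ for $j\notin R_a$, and $e_i=\|\hx_i-x_i\|_{\hG_i}$. Then, on $\cE$,
\[
\hG_i\preceq C\Lambda_iG_i,\qquad \mu_i\lt\Lambda_i^2,\qquad u_{ij}\lt\Lambda_i\tau_{ij},\qquad e_i\lt\Lambda_i^{3/4}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$ where possible, write $\pi=\pi_t$, and sum over $j\in V_t$.

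\textit{Stability of the linear system.} In this paragraph the constants do not depend on $K$. By \eqref{eq:good} and Lemma \ref{lem:spectral}, the $z_j$ span $\R^d$, so $\hG$ is nonsingular. The numbers $\widehat\ell_j=u_j^2/\hs_j$ sum to $d$. If $u_j\ge K\rho$, then \eqref{eq:stop} gives $\hs_j\le Cu_j$ and $\widehat\ell_j\ge c\rho$. There are thus at most $C/\rho$ such indices, and all other indices have $\hs_j\le CK\rho$. Therefore
\[
\Gamma:=\sum_j\frac{y_jy_j\T}{\hs_j}\succeq\frac{c\pi D-C}{CK\rho}I_d\succeq\frac{cn\pi}{K}I_d .
\]
Since $\pi D\to\infty$, we also have $\hs_j\ge K^2/(n\pi)$ for large $n$. Hence
\[
\sum_j\frac{\|\eta_j\|^2+\|\zeta_j\|^2}{\hs_j}\le\frac{Cn\pi}{K^2}\le\frac CK\lambda_{\min}(\Gamma).
\]
Fix $K$ so large that $C/K\le1/100$ here and $K\widehat\rho\ge\rho$ on $\cE$. Let $H=\sum_jz_j\ty_j\T/\hs_j$. The triangle and Cauchy--Schwarz inequalities give $\Gamma/2\preceq\hG\preceq2\Gamma$ and $\|\hG^{-1/2}H\hG^{-1/2}-I_d\|\le1/2$. Thus \eqref{eq:score} has a unique solution, which satisfies
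\begin{equation}\label{eq:error}
H(\hx_i-x_i)=\sum_j\frac{z_j(E_{ij}-\eta_j\T x_i)}{\hs_j}.
\end{equation}

\textit{Comparison of $\hG$ and $G$.} We have $\mathrm{tr}(G^{-1}\Gamma)\le\sum_j\ell_j\Theta_j\le C\Lambda$, which proves the first claim. For any $h$, \eqref{eq:good} and the Cauchy--Schwarz inequality give
\[
\frac{\pi^2}4\|h\|_G^4\le\Big\{\sum_j\frac{(h\T y_j)^2}{\sigma_j}\Big\}^2\le\|h\|_\Gamma^2\,\|h\|_G^2\sum_j\ell_j\frac{\hs_j}{\sigma_j}.
\]
So $\mu\le8\pi^{-2}\sum_j\ell_j\hs_j/\sigma_j$. For every $j\notin R_a$, \eqref{eq:range} gives
\[
u_j\le\sqrt\mu\,\|z_j\|_{G^{-1}}\le\sqrt\mu\,(\tau_j+C\phi_j/n)\le C\sqrt\mu\,\phi_j\tau_j .
\]
Together with \eqref{eq:stop}, this yields $\hs_j/\sigma_j\le\Theta_j^2+C\sqrt\mu\,\phi_j+2$. Hence
\[
\mu\le C\pi^{-2}\Big(\Lambda^2+\sqrt\mu\sum_j\ell_j\phi_j\Big).
\]
The last sum is tame. Solving for $\mu$ gives $\mu\lt\Lambda^2$, and then $u_j\lt\Lambda\tau_j$.

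\textit{The stochastic error.} Let $c_j=\hG^{-1/2}z_j/\hs_j$. By \eqref{eq:error}, $e_i\le2\|N\|$ on $\cE$, where
\[
N=\sum_jc_jE_{ij}-\sum_j\sum_{l\in R_0}c_j(Q_0x_i)_lE_{lj}.
\]
Let $\cF_{t-1}$ be generated by $A_{R_0R_0}$ and all entries of $A$ with an index in $R_a\cup V_1\cup\cdots\cup V_{t-1}$. The coefficients in $N$, the $\Theta_j$, and the event $\cE_0$ are $\cF_{t-1}$-measurable. Each of the two sums in $N$ involves distinct edges, all independent of $\cF_{t-1}$. The two sums share edges when $i\in R_0$, but we bound them separately.

By \eqref{eq:stop}, $\|c_j\|=u_j/\hs_j\le1$. Also $\|c_j\|^2\sigma_j\le\widehat\ell_j\Theta_j$, and $\|Q_0x_i\|^2\le C/n\le C\sigma_j$ on $\cE_0$. Each sum therefore has bounded coefficients and conditional variance at most $C\Upsilon$, where $\Upsilon=\sum_j\widehat\ell_j\Theta_j$. Applying Result \ref{res:bern} conditionally shows that $\|N\|/(1+\Upsilon^{1/2})$ is tame.

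It remains to bound $\Upsilon$. Using $n\sigma_j\ge1$,
\[
\widehat\ell_j\le\mu\Theta_j\frac{\|z_j\|^2_{G^{-1}}}{\sigma_j}\le C\mu\Theta_j\Big(\ell_j+\frac{\phi_j^2}{n^2\sigma_j}\Big)\le C\mu\Theta_j\phi_j^2m_j .
\]
Since $\sum_j\widehat\ell_j=d$, two applications of H\"older's inequality give
\[
\Upsilon^6\le d^5\sum_j\widehat\ell_j\Theta_j^6\le C\mu\sum_jm_j\phi_j^2\Theta_j^7\le C\mu\Lambda^7\Big(\sum_jm_j\phi_j^{16}\Big)^{1/8}\lt\Lambda^9 .
\]
Therefore $e_i\lt\Lambda^{3/4}$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textit{Improvement of the weights.} We begin in working coordinates. Let $t<T$, $i\in I_{t+1}$ and $j\in V_{t+1}$, so that $i,j\in I_t$. The quantities $\hx,e,u,\Lambda$ below refer to stage $t$, while $\widehat P,s^\circ,s$ are formed at stage $t+1$. From $x_i=B^{-1}y_i$ we obtain the identity
\[
\widehat P_{ij}-P_{ij}=(\hx_i-x_i)\T z_j+(\hx_j-x_j)\T z_i-\zeta_i\T B^{-1}\zeta_j+z_i\T(B^{-1}-J)z_j .
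\]
We have $\|z_j\|\le C\phi_j\sqrt\rho$ and $\|B^{-1}-J\|\le C\nu/D$. Hence
\begin{equation}\label{eq:Phat}
|\widehat P_{ij}-P_{ij}|\le e_iu_{ij}+e_ju_{ji}+\xi/n .
\end{equation}
Put $\Lambda=\max(\Lambda_i,\Lambda_j)$. The map $x\mapsto\{x(1-x)\}_+$ is 1-Lipschitz, so Lemma \ref{lem:stage} gives
\begin{equation}\label{eq:up}
|s_{ij}^\circ-v_{ij}|\le(1+e_i)u_{ij}+(1+e_j)u_{ji}+\xi/n\lt\Lambda^{7/4}\tau_{ij}.
\end{equation}
In the other direction, the same lemma gives $\|y_j\|_{G_i^{-1}}\le C\Lambda^{1/2}u_{ij}+\xi/n$, and likewise with $i$ and $j$ exchanged. Combining this with \eqref{eq:Phat} and $\tau=\Phi(\tau)$,
\begin{equation}\label{eq:down}
\sigma_{ij}\lt\Lambda^{3/4}(s_{ij}^\circ+1/n).
\end{equation}
The clipping levels in Step 3(a) satisfy $\bar s\ge\min(1,\rho)\ge c\sigma_{ij}$ and $1/n\le K^2/(n\pi_{t+1})\lt\tau_{ij}$. Thus \eqref{eq:up} and \eqref{eq:down} imply that, at stage $t+1$,
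\[
\Theta_{ij}\lt\Lambda^{7/8}.
\]

Fix $k\ge8$, and let $L_t=1+\max_{i,j}\|\Theta_{ij}1_\cE\|_{L^k}$ at stage $t$. Minkowski's inequality gives $\|\Lambda1_\cE\|_{L^k}\le CL_t$. H\"older's inequality gives $\|\xi\Lambda^{7/8}1_\cE\|_{L^k}\le\|\xi1_\cE\|_{L^{8k}}\|\Lambda1_\cE\|_{L^k}^{7/8}$. Consequently,
\[
L_{t+1}\le C_k\pi_t^{-C}L_t^{7/8},\qquad L_1\le Cn .
\]
Iterating, and using $(7/8)^T\le1/\log n$, we find
\[
\log L_T\le(7/8)^{T-1}\log(Cn)+C_k\sum_{l\ge0}(7/8)^l\log(l+2)\le C_k .
\]
The same bound holds for $L_{T-1}$. Hence $\Theta_{ij}$ and $\Lambda_i$ are tame at stages $T-1$ and $T$, where also $\pi_t\ge\varepsilon/4$. By Lemma \ref{lem:stage}, the final output satisfies, in working coordinates,
\begin{equation}\label{eq:working}
\|\hx_i-x_i\|_{G_i}\le\xi,\qquad \xi^{-1}G_i\preceq\hG_i\preceq\xi G_i,\qquad \|\hx_i\|\le\xi\sqrt\rho .
\end{equation}

\textit{Alignment.} Return to the original coordinates. The working norm of a vector $h$ is now $\|M\T h\|_{G_i}$, and \eqref{eq:working} bounds $\|M\T\hx_i-x_i\|_{G_i}$. On $\cE$, define $Z=(JB)^{-1/2}$ by its power series about $I_d$, and put $W=M\T Z$. Off $\cE$, put $W=I_d$. This matrix is the same for both runs. Since $Z\T J=JZ$, we have $W\T JW=Z\T BZ=JZ(JB)Z=J$. Moreover $\|W\|+\|W^{-1}\|\le C$ and $\|W-M\T\|\le C\nu/D$, so
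\begin{equation}\label{eq:gauge}
\|(W-M\T)h\|_{G_i}\le C\nu\|G_i\|^{1/2}\|h\|/D\le C\nu\|h\|/\sqrt\rho .
\end{equation}
Taking $h=\hx_i$ proves the first bound of the theorem. By \eqref{eq:range}, the right side of \eqref{eq:gauge} is at most $C\nu D^{-1/2}\min(\|Wh\|_{G_i},\|M\T h\|_{G_i})$. The second bound now follows from \eqref{eq:working}. For the third, let $\Delta_i=W\hx_i-x_i$. Then
\[
\hx_i\T J\hx_j-P_{ij}=\Delta_i\T y_j+\Delta_j\T y_i+\Delta_i\T J\Delta_j,
\]
whose modulus is at most $\xi_i\|y_j\|_{G_i^{-1}}+\xi_j\|y_i\|_{G_j^{-1}}+C\xi_i\xi_j/n\le C\xi_i\xi_j\tau_{ij}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
It suffices to argue along an arbitrary sequence of good partitions. We use the original coordinates, drop the index $i$ where possible, and sum over $j\in V_T$. Since $v_j\le\bar s$, the bounds \eqref{eq:up} and \eqref{eq:stop} and Lemma \ref{lem:stage} give $|\hs_j-\sigma_j|\le\xi\tau_j$ at stage $T$. As $\sigma_j/\hs_j\le\Theta_j$ is tame, $|\sigma_j/\hs_j-1|\le\xi\tau_j/\sigma_j$.

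Let $\Xi=G_i^{-1/2}M^{-1}$, so that $\|\Xi\|\le Cn^{-1/2}$ on $\cE_0$. Put
\[
f_j=G_i^{-1/2}y_j/\sqrt{\sigma_j},\qquad \widehat f_j=\Xi z_j\sqrt{\sigma_j}/\hs_j .
\]
The $f_j$ are deterministic, with $\|f_j\|^2=\ell_j$. Since $\tau_j\ge1/n$,
\begin{equation}\label{eq:kappa}
\sum_{j=1}^n\frac{\ell_j+1/n}{n\sigma_j}\le\kappa_i .
\end{equation}
On $\cE$ we have $\|\widehat f_j-f_j\|^2\le\xi\{\ell_j\tau_j/\sigma_j+1/(n^2\sigma_j)\}$. Hence $\sum_j\|\widehat f_j-f_j\|^2=O_\PP(\kappa_i)$. Similarly,
\[
\sum_j\frac{\|\Xi\zeta_j\|^2+\|\Xi\eta_j\|^2}{\sigma_j}=O_\PP(\kappa_i),
\]
where we use $\E(\|\eta_j\|^2\mid\cF_{T-1})\le C/n$ on $\cE_0$. By the Cauchy--Schwarz inequality and \eqref{eq:good}, both $\Xi H\Xi\T$ and $\Xi\hG_i\Xi\T$ equal $\pi_TI_d+o_\PP(1)$. Equation \eqref{eq:error} becomes
\[
(\Xi H\Xi\T)\,G_i^{1/2}(M\T\hx_i-x_i)=\sum_j\frac{\widehat f_j\{E_{ij}-\eta_j\T(M\T)^{-1}x_i\}}{\sqrt{\sigma_j}} .
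\]
The difference between the right side and $\sum_jf_jE_{ij}/\sqrt{\sigma_j}$ has, given $\cF_{T-1}$ and on $\cE_0$, second moment at most
\[
C\sum_j\|\widehat f_j-f_j\|^2+C\sum_j\frac{\|\widehat f_j\|^2}{n\sigma_j}=O_\PP(\kappa_i).
\]
The sum $\sum_jf_jE_{ij}/\sqrt{\sigma_j}$ has independent terms and covariance $\pi_TI_d+O(n^{-1/8}+\kappa_i)$. Its third absolute moments add up to at most $\sum_j\ell_j\|y_j\|_{G_i^{-1}}/\sigma_j\le\kappa_i$. By Lyapunov's theorem, $(\pi_TG_i)^{1/2}(M\T\hx_i-x_i)$ is asymptotically standard normal.

Finally, \eqref{eq:kappa} gives $\|G_i\|\le\rho\sum_{j=1}^n1/\sigma_j\le nD\kappa_i$. By the first inequality in \eqref{eq:gauge}, both $(W-M\T)\hx_i$ and $(W-M\T)W^{-1}x_i$ have $G_i$-norm $O_\PP(\kappa_i^{1/2})$. The first fact gives the normal limit. The second, together with $\Xi\hG_i\Xi\T=\pi_TI_d+o_\PP(1)$, gives the $\chi^2_d$ limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

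\begin{proof}
(a) For $X'\in\cN$, \eqref{eq:range} gives $\|x_j'-x_j\|\le Cc_0/\sqrt n$. Since $D\to\infty$, Assumption \ref{as:model} holds with the stated constants. If $c_0$ is small, then
\begin{equation}\label{eq:near}
|P'_{ij}-P_{ij}|\le\frac{\tau_{ij}}2,\qquad \|y_j'-y_j\|_{G_i^{-1}}\le\frac1{4n},\qquad
\sum_j\frac{\{h\T(y_j'-y_j)\}^2}{\sigma_{ij}}\le Cc_0^2n\|h\|^2\le\frac{\|h\|^2_{G_i}}4 .
\end{equation}
So the maps \eqref{eq:Phi} formed from $X'$ satisfy $G_i'(\tau)\asymp G_i$ and $\Phi'(\tau)\asymp\tau$. Lemma \ref{lem:fixed} gives $\tau'\asymp\tau$, and hence $G_i'\asymp G_i$.

(b) Put $x_j'=x_j+b\delta_j$ for a small constant $b\le c_0/2$. Then
\[
P'_{ij}=(1-b)P_{ij}+b(P_{ij}+\delta_i\T y_j+\delta_j\T y_i)+b^2\delta_i\T J\delta_j,\qquad |\delta_i\T J\delta_j|\le C/n\le C\tau_{ij}.
\]
Assumption \ref{as:slater} therefore gives $\min(P'_{ij},1-P'_{ij})\ge b\gamma\sigma_{ij}/2$, and $X'\in\cN$.

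Now add $h$ to row $i$, where $\|h\|_{G_i}\le b'$ and $b'$ is small compared with $b\gamma$. Each $P'_{ij}$, including $P'_{ii}$, changes by at most $Cb'\tau_{ij}$. The new configuration is thus valid and lies in $\cN$. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(x')$ is at most $(x-x')^2/\{x'(1-x')\}$. By \eqref{eq:near}, the divergence between the two laws of $A$ is at most
\[
\frac C{b\gamma}\Big\{\sum_j\frac{(h\T y_j')^2}{\sigma_{ij}}+b'^2\tau_{ii}\Big\}\le\frac{Cb'^2}{b\gamma}\le\frac12 .
\]
Pinsker's inequality proves the claim.

(c) The upper bound follows from (a), Theorem \ref{thm:upper}, and $n^{-2}\le\tau_{ij}$. For the lower bound, assume by symmetry that $\|y_j\|_{G_i^{-1}}\ge\|y_i\|_{G_j^{-1}}$. By \eqref{eq:range} and Assumption \ref{as:slater}, $\|y_j\|_{G_i^{-1}}\ge\sqrt\gamma/n$. So $\|y_j\|_{G_i^{-1}}\ge c\tau_{ij}$. Since $\|y'_j-y_j\|_{G_i^{-1}}\le Cb/n$, the same holds for $y_j'$ when $b$ is small. Choose $h$ in (b) to maximize $h\T y_j'$. The two configurations then have $(i,j)$th probabilities at least $c\tau_{ij}$ apart, and Le Cam's two-point inequality completes the proof.
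\end{proof}

\subsection{Proof of Proposition \ref{prop:slater}}

\begin{proof}
It is enough to show that, in coordinates in which all positions are nonnegative,
\begin{equation}\label{eq:diag}
G_i\succeq c\,\diag(G_i)\quad\text{for all }i .
\end{equation}
Indeed, let $\delta_i$ have coordinates $(G_i)_{kk}^{-1/2}/d$. Then $\|\delta_i\|_{G_i}\le1$, and \eqref{eq:diag} gives $\delta_i\T x_j\ge c\|x_j\|_{G_i^{-1}}\ge c/n$. Hence $c\tau_{ij}\le\delta_i\T x_j+\delta_j\T x_i\le\tau_{ij}$. Since $P_{ij}\le1/2$ and $\tau_{ij}\to0$, Assumption \ref{as:slater} follows.

(a) Vectors in the plane with nonnegative inner products lie in the positive quadrant after a rotation. Fix $i$. One coordinate of $x_i$, say the first, is at least $c\sqrt\rho$. Since $\sigma_{ij}\ge x_{i1}x_{j1}/2$, we get $(G_i)_{11}\le2\sum_jx_{j1}/x_{i1}\le Cn$. By \eqref{eq:range},
\[
\det G_i\ge cn(G_i)_{22}\ge c(G_i)_{11}(G_i)_{22},
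\]
which implies \eqref{eq:diag} for a $2\times2$ matrix.

(b) The variance condition gives $\E w_iw_i\T\succeq(\gamma_0/d)I_d$. So Assumption \ref{as:model} holds with probability tending to one, by Result \ref{res:chernoff}.

Let $F$ be the law of $x_i$, viewed on the cube $[0,\sqrt\rho]^d$. Call a positive continuous function on the cube \emph{regular} if, in each coordinate, it is nondecreasing and its ratio to that coordinate is nonincreasing. For a vector $g$ of $d$ regular functions, put
\[
S_g(x,y)=x\T y+g(x)\T y+g(y)\T x+\frac1n,\qquad (\mathcal Tg)_k(x)=\Big\{n\int\frac{y_k^2}{S_g(x,y)}\,dF(y)\Big\}^{-1/2}.
\]
The function $S_g$ is regular in each argument, and hence the components of $\mathcal Tg$ are regular. As in Lemma \ref{lem:fixed}, $\mathcal T$ is a contraction for the uniform distance between logarithms. Regularity is preserved under limits in that distance, so $\mathcal T$ has a regular fixed point $g$. Its largest value $m$ satisfies $m^2\le C(\rho+m\sqrt\rho)/D$, whence $m\le Cn^{-1/2}$.

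Write $S=S_g$ and $G(x)=n\int yy\T/S(x,y)\,dF(y)$, so that $G(x)_{kk}=g_k(x)^{-2}$. Fix $k$, and let $\bar y$ be $y$ with its $k$th coordinate replaced by $\sqrt\rho$. Regularity gives $S(x,y)\le S(x,\bar y)$ and $y_k^2/S(x,y)\le\rho/S(x,\bar y)$. Conditioning on the other coordinates of $y$,
\[
h\T G(x)h\ge n\int\frac{(h\T y)^2}{S(x,\bar y)}\,dF(y)\ge\gamma_0h_k^2\,n\int\frac{\rho}{S(x,\bar y)}\,dF(y)\ge\gamma_0h_k^2\,G(x)_{kk}.
\]
Averaging over $k$ shows that $G(x)\asymp\diag\{G(x)\}$. Thus $\|y\|_{G(x)^{-1}}\asymp g(x)\T y$ on the cube. In particular,
\[
yy\T/S(x,y)\preceq C\{g(x)\T y\}\,G(x)\preceq Cn^{-1/2}G(x).
\]
Apply Result \ref{res:chernoff} conditionally on $x_i$, and take a union bound. With probability tending to one, $\sum_jx_jx_j\T/S(x_i,x_j)\asymp G(x_i)$ for all $i$. Since $v_{ij}\asymp P_{ij}$, the array $t_{ij}=S(x_i,x_j)-P_{ij}$ then satisfies $G_i(t)\asymp G(x_i)$ and $\Phi(t)\asymp t$. Lemma \ref{lem:fixed} gives $\tau\asymp t$. Hence $G_i\asymp G(x_i)$, and \eqref{eq:diag} holds.
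\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\begin{proof}
Let $s=D^{-1/(1+\alpha)}$. Then $Ds^{1+\alpha}=1$, $h_*^2=s^{1-\beta}/D$, and $1/D\le h_*\le s\to0$. Taking $u=1/10$ in \eqref{eq:class} shows that Assumption \ref{as:model} holds uniformly over the class.

\textit{Proof of (a).} Let $N_1=\{j:w_{j2}\le s\}$ and $N_2=\{j:w_{j1}\le s\}$. We claim that, for any vertex $i$ and any $b\ge s$,
\begin{equation}\label{eq:layer}
\max_{j\in N_2}\sigma_{ij}\le\rho b\quad\text{implies}\quad G_i\succeq cn\,\diag(1,s^\beta/b)\ \text{ and }\ \max_{j\in N_2}\|x_j\|_{G_i^{-1}}\le C\rho\sqrt{bs}.
\end{equation}
For $j\in N_2$ and $g\in\R^2$, we have $(g\T w_j)^2\ge g_2^2/10-s^2g_1^2$. So \eqref{eq:class} gives $g\T G_ig\ge ns^\beta g_2^2/(100b)-ng_1^2$. Combined with $G_i\succeq cnI_2$, this proves the first conclusion. The second follows from
\[
\|x_j\|^2_{G_i^{-1}}\le C\rho^2(s^2+bs^{-\beta})/D\le C\rho^2bs .
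\]
The same argument applies with the coordinates exchanged and $(N_1,\alpha)$ in place of $(N_2,\beta)$.

Let $b$ be the larger of $s$ and $\max\{\sigma_{ij}/\rho:i\in N_1,\ j\in N_2\}$. For these pairs, $P_{ij}+1/n\le3\rho s$. The fixed-point equation and both versions of \eqref{eq:layer} give $b\le3s+C\sqrt{bs}$, so $b\le Cs$. Thus $G_j\succeq cn\,\diag(s^{\alpha-1},1)$ for all $j\in N_2$.

Now let $i$ be any vertex. For $j\in N_2$, the last bound gives $P_{ij}+\|x_i\|_{G_j^{-1}}+1/n\le C\rho(s+w_{i2})$. Let $b_i$ be the larger of $s$ and $\max_{j\in N_2}\sigma_{ij}/\rho$. By \eqref{eq:layer}, $b_i\le C(s+w_{i2})+C\sqrt{b_is}$, so $b_i\le C(s+w_{i2})$. Therefore
\[
G_i\succeq cn\,\diag\{1,\ s^\beta/(s+w_{i2})\}.
\]
By Theorem \ref{thm:upper}, the estimate $W\hx_i/\sqrt\rho$ of $w_i$ has error $O_\PP(D^{-1/2})$ in its first coordinate and $O_\PP(h_*+\sqrt{h_*w_{i2}})$ in its second, uniformly over the class. Since $W$ is orthogonal and $w_{12}=0$,
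\[
|\det(\hx_1,\hx_2)|/\rho=\{w_{11}+o_\PP(1)\}w_{22}+O_\PP(h_*+\sqrt{h_*w_{22}}).
\]
As $w_{11}\ge1/2$, part (a) follows.

\textit{Proof of (b).} Let $k=\lfloor n/3\rfloor$. We define a prior for each $\theta\in\{0,h\}$. Put $w_1=(1/2,0)$ and $w_2=(1/2,\theta)$. Place $k$ further vertices at $(1/2,(l/k)^{1/\alpha}/4)$, $l\in[k]$. Place another set $S$ of $k$ vertices, which we index by $j\in[k]$, at
\[
w_j=(a_j+s\omega_j,\ 1/2),\qquad a_j=(j/k)^{1/\beta}/4,
\]
where the $\omega_j$ are independent $\mathrm{Bernoulli}(1/2)$ variables. Place the remaining vertices at $(1/2,1/2)$. By Hoeffding's inequality, with probability tending to one, at least $0.4m$ of $\omega_1,\ldots,\omega_m$ vanish for every $m\ge\lfloor kD^{-\beta}\rfloor$. The configuration then satisfies \eqref{eq:class}. It is therefore enough to show that the two mixture laws of $A$ have total variation distance $o(1)$.

The edges inside $S$ couple the $\omega_j$. We remove this coupling by giving the statistician more data, in the form of labels on half-edges, as in the mixed membership construction of \citet{airoldi}. Declare each pair in $S$, including loops, a candidate independently with probability $\rho$. At each end $j$ of a candidate, draw an independent sign with mean $2w_{j1}$. A candidate becomes an edge with probability $1/2$ if its two signs agree, and never otherwise. The resulting edge probability is $\rho(1+4w_{j1}w_{l1})/4=P_{jl}$. So we may reveal the candidates and their signs in place of $A_{SS}$.

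Let $O$ be all these data except row 2 of $A$. Its law does not depend on $\theta$. Given the candidates, the data in $O$ that involve $\omega_j$ are the signs at $j$ and the entries $A_{jl}$ with $l\notin S\cup\{2\}$. These blocks are independent across $j$. Let $f_0$ and $f_1$ be the probability mass functions of block $j$ when $\omega_j=0$ and $\omega_j=1$.

Comparing $\omega_j=0$ with $\omega_j=1$, each sign has $\chi^2$ divergence at most $Cs^2$. The entry $A_{jl}$ has success probability $\rho(a_j+s\omega_j+w_{l2})/2$, and so has $\chi^2$ divergence at most $C\rho s^2/(s+w_{l2})$. Since $\alpha,\beta<1$, comparison with an integral gives
\[
\sum_{l\notin S\cup\{2\}}\frac1{s+w_{l2}}\le Cns^{\alpha-1},\qquad \sum_{j\in S}\frac1{s+a_j}\le Cns^{\beta-1}.
\]
The number of signs at $j$ is stochastically at most $2+\mathrm{Binomial}(k,\rho)$. Averaging over the candidates,
\[
\E\sum\frac{f_0^2}{f_1}\le C\exp(CDs^{1+\alpha}+CDs^2)\le C .
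\]
Given $O$, the $\omega_j$ are independent, with means $\bar\omega_j=f_1/(f_0+f_1)$. Hence
\[
\E\frac1{\bar\omega_j}=\frac12\,\E\sum\frac{(f_0+f_1)^2}{f_1}=\frac32+\frac12\,\E\sum\frac{f_0^2}{f_1}\le C .
\]
Given $O$, the entries of row 2 are also independent. For $j\in S$, their success probabilities are $\rho(a_j+s\bar\omega_j+\theta)/2$. The other entries have probabilities in $[\rho/4,1/2]$ that change by at most $\rho h$ with $\theta$. The Kullback--Leibler divergence of the law at $\theta=h$ from the law at $\theta=0$ is therefore at most
\[
C\rho h^2\sum_{j\in S}\E\frac1{a_j+s\bar\omega_j}+CDh^2
\le C\rho h^2\sum_{j\in S}\frac{\E(1/\bar\omega_j)}{a_j+s}+CDh^2
\le CDh^2s^{\beta-1}=C\frac{h^2}{h_*^2}\to0 .
\]
Pinsker's inequality proves (b).

\textit{Proof of (c).} Let $s_0=D^{-1/(1+\beta)}$. By \eqref{eq:class}, the oracle can select $\lceil ns_0^\beta/20\rceil$ vertices $j\ne2$ with $w_{j1}\le s_0$. Consider the number of neighbors of vertex 2 among them. Under $H_0$, its mean is at most $CDs_0^{1+\beta}=C$. Under $H_1$, its mean is at least $cDs_0^\beta h=ch/s_0\to\infty$. Its variance is at most its mean. By Chebyshev's inequality, the test that rejects when this number exceeds $\sqrt{h/s_0}$ has risk tending to zero.
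\end{proof}

\end{document}
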